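\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2cm,a4paper]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Cond}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\T{\mathbf{T}}
\def\PP{\mathcal{P}}
\def\ip#1#2{\langle #1,#2\rangle}

\title[The range of self-adjoint stochastic interpolation]{The range of self-adjoint
stochastic interpolation for Gaussian operators of types B and D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Speicher \cite{S92} obtained the $q$--Gaussian variables as central limits of elements
which commute up to random signs. Ejsmont \cite{E17} reached the $(\alpha,q)$--Gaussian
operators of type B, $|\alpha|<1$, with sums that are not self-adjoint, and asked for a
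theorem of type D. Blitvi\'c and Ejsmont \cite{BE18} gave a self-adjoint model of type B
for the same parameters. We study how far the method goes for self-adjoint sums of finitely
many sequences whose matrices of commutation coefficients are i.i.d., with entries bounded
and bounded away from zero. Let $0<|q|<1$. We construct random sign models of type B for all
$-1\le\alpha<1/|q|$, and show that no model exists for $\alpha>1/|q|$. If every sign has mean
$q$, the endpoint $\alpha=1/|q|$ is attained exactly when $q$ is rational. We also prove that
no such model, even with complex coefficients, yields the joint moments of the type D operators
of an orthonormal sequence with $\ip{e_i}{\bar e_j}=\beta\delta_{ij}$, $0<|\beta|<1$. For sign
models the same holds when $|\beta|=1$.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{The deformed Gaussian variables of types B and D}\label{sec:ops}
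Throughout the paper $0<|q|<1$. Let $H$ be a Hilbert space with a self-adjoint linear
involution $x\mapsto\bar x$. Inner products are linear on the right. On the algebraic full
Fock space over $H$, with vacuum $\Omega$, let $l^*(x)$ be the left creation operator. The
annihilation operator of type B is given by $b_\alpha(x)\Omega=0$ and
\begin{equation}\label{eq:ann}
b_\alpha(x)\,x_1\otimes\dots\otimes x_n=\sum_{k=1}^n q^{k-1}
\big(\ip{x}{x_k}+\alpha q^{2(n-k)}\ip{x}{\bar x_k}\big)\,
x_1\otimes\dots\otimes\check x_k\otimes\dots\otimes x_n ,
\end{equation}
where the factor $\check x_k$ is omitted. This is \cite[Theorem 2.5]{BEH15} with left and
right interchanged. Let $\Theta$ apply the involution to the last factor of a tensor, with
$\Theta\Omega=0$. Replacing the number $\alpha$ in \eqref{eq:ann} by the operator $\Theta$
gives the annihilation operator $d(x)$ of type D \cite[Theorem 3.4]{BEH17}. The Gaussian
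operators are
$$G^B_{\alpha,q}(x)=b_\alpha(x)+l^*(x),\qquad G^D_q(x)=d(x)+l^*(x).$$
As in \cite[Remark 5]{E17}, we consider their joint vacuum moments along an orthonormal sequence
$e_1,e_2,\dots$, which we take to satisfy
\begin{equation}\label{eq:beta}
\ip{e_i}{\bar e_j}=\beta\delta_{ij},\qquad \beta\in[-1,1].
\end{equation}
In type B only the product $\alpha\beta$ matters. There we put $\beta=1$ and allow every real
$\alpha$.

\subsection{Distribution}\label{sec:dist}
The moments of $G^B_{\alpha,q}(e_1)$ are determined by the recurrence
$$xP_n(x)=P_{n+1}(x)+\omega_nP_{n-1}(x),\qquad
\omega_n=\frac{1-q^n}{1-q}\,(1+\alpha q^{n-1}).$$
For $|\alpha|<1$ this is \cite[Theorem 3.3]{BEH15}, and the law is absolutely continuous on
$|x|\le 2/\sqrt{1-q}$. The statement about moments is polynomial in $\alpha$, so it holds for
all $\alpha$. For $1<\alpha<1/|q|$ the law has atoms outside that interval, at
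$\pm x_0=\pm(1+\alpha)/\sqrt{\alpha(1-q)}$. Indeed, the recurrence gives
$P_n(x_0)=(\alpha(1-q))^{-n/2}\prod_{k=0}^{n-1}(1+\alpha q^k)$, and therefore
$P_n(x_0)^2/(\omega_1\cdots\omega_n)=O(\alpha^{-n})$ is summable.

\subsection{Noncommutative Central Limit Theorem}
In Speicher's Central Limit Theorem (CLT) \cite{S92}, any two summands commute or anticommute.
If the signs are drawn independently with mean $q$, then the limit is almost surely
$q$--Gaussian. This step is known as stochastic interpolation. Blitvi\'c \cite{B14} replaced the
signs by real numbers and obtained the $(q,t)$--Gaussian variables.

Ejsmont \cite{E17} introduced an additional sequence of operators, built from Jordan--Wigner
strings that extend in both directions, and obtained the moments of type B for $|\alpha|<1$.
He noted that his sums are not self-adjoint, and he posed the problem of finding a CLT of type D.
The closest earlier result to ours is that of Blitvi\'c and Ejsmont \cite{BE18}. They obtained
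type B from two coupled self-adjoint sequences with signs of mean $q$. Their parameter $\alpha$
is a correlation coefficient and lies in $(-1,1)$.

\subsection{Goal and overview of the paper}
One sequence gives type A and two sequences give type B. We ask what can be reached with any
finite number of sequences if the sums are to be self-adjoint. The commutation coefficients
belonging to one pair of indices may have any joint law with compact support away from zero.
For different pairs they are independent and identically distributed.

In type B the additional sequences enlarge the range to $-1\le\alpha<1/|q|$, and the
threshold $1/|q|$ is optimal. With signs, at least $1+\alpha$ sequences are needed. With signs
of mean $q$, the threshold itself is attained if and only if $q$ is rational. In type D, on the
other hand, no finite number of sequences suffices when $0<|\beta|<1$, and with signs none
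suffices for any $\beta\neq0$. In these cases the self-adjoint, i.i.d.\ form of Ejsmont's
problem thus has a negative answer. These obstructions concern joint moments. We make no such claim
for the law of a single operator, for sums that are not self-adjoint, or for coefficients that
are not i.i.d.

The reason for the obstruction is that, through $\Theta$, the process of type D remembers which
particle was created first. We show that this memory produces triangular matrices of arbitrarily
large rank, whereas finitely many sequences allow only bounded rank.

Section 2 puts both Wick formulas into one family. Section 3 contains the hypotheses and the
obstructions. In Section 4 we construct the random matrices and settle the endpoint for signs
of mean $q$.

\section{Preliminaries}

\subsection{Partitions and statistics}
Let $[n]=\{1,\dots,n\}$ and let $\PP_2(n)$ be the set of pair partitions of $[n]$. Blocks
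$\{z<w\}$ and $\{z'<w'\}$ \emph{cross} if $z<z'<w<w'$, and the first \emph{covers} the second if
$z<z'<w'<w$. We write $\mathrm{Cr}(\pi)$ for the number of crossings of $\pi$ and
$\mathrm{Cov}(B)$ for the number of blocks covering $B$. A partition in $\PP_2(n)$ is
\emph{irreducible} if no $[m]$ with $0<m<n$ is a union of its blocks. Every pair partition is a
concatenation of irreducible ones, called its \emph{components}. For a multiindex
$\underline i$, the partition $\ker\underline i$ joins the positions carrying equal values.

For a compactly supported probability measure $\nu$ on $\R$ put
\begin{equation}\label{eq:t}
t_\nu(\pi)=q^{\mathrm{Cr}(\pi)}\prod_{\pi'\text{ component of }\pi}\
\int\prod_{B\in\pi'}\big(1+x q^{2\mathrm{Cov}(B)}\big)\,d\nu(x).
\end{equation}
The \emph{moments given by $t_\nu$} are the numbers
\begin{equation}\label{eq:wick}
\sum_{\pi\in\PP_2(n),\ \pi\le\ker\underline k}t_\nu(\pi),\qquad \underline k\in\N^n ,
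\end{equation}
where $\le$ is the refinement order.

\subsection{Wick formulas}
The next proposition is a convenient form of the Wick formulas of \cite{BEH15,BEH17}. For one
operator and $|\beta|=1$, compare \cite[Remark 4.4]{BEH17}.

\begin{Prop}\label{prop:wick}
Under \eqref{eq:beta}, the joint moments of the operators $G^B_{\alpha,q}(e_k)$ are given by
$t_\nu$ with $\nu=\delta_{\alpha\beta}$. Those of the operators $G^D_q(e_k)$ are given by
$t_\nu$ with $\nu=\frac12(\delta_\beta+\delta_{-\beta})$.
\end{Prop}

\begin{proof}
When \eqref{eq:ann} removes $x_k$, the $k-1$ factors created later belong to blocks crossing
that of $x_k$. The $n-k$ factors created earlier belong to the blocks covering it. This proves
the first claim.

Put $P_\pm=\frac12(I\pm\Theta)$ on tensors of positive length. There $P_\pm$ commutes with
$l^*(x)$. On tensors of length at least two,
$$P_\pm d(x)=P_\pm b_{\pm1}(x)=P_\pm b_{\pm1}(x)P_\pm .$$
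The first equality follows from $P_\pm\Theta=\pm P_\pm$. For the second, the terms $k<n$ of
\eqref{eq:ann} commute with $\Theta$, and the term $k=n$ depends on $x_n$ only through
$x_n\pm\bar x_n$. On tensors of length one we have $d(x)=\frac12(b_1(x)+b_{-1}(x))$ and
$b_{\pm1}(x)=b_{\pm1}(x)P_\pm$.

Consider a product of creation and annihilation operators which starts from $\Omega$ and returns
to it only at the last step. Moving $P_\pm$ through it from the left, we see that its type D
expectation is the mean of its type B expectations for $\alpha=1$ and $\alpha=-1$. A general
expectation factors at the returns to $\Omega$, which gives \eqref{eq:t}.
\end{proof}

\section{Obstructions to a self-adjoint CLT}

\begin{Cond}\label{ass}
Let $\Sigma$ be a finite set with an involution $a\mapsto a^*$. For each point of a classical
probability space we are given a unital $*$--algebra, a state $\varphi$ on it, and elements
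$\T_i^a$ ($i\in\N$, $a\in\Sigma$) with measurable moments. We assume that
$(\T_i^a)^*=\T_i^{a^*}$ and that the following hold.
\begin{enumerate}[(a)]
\item $\varphi(\T_i^a)=0$, and $M(a,b)=\varphi(\T_i^a\T_i^b)$ is deterministic and does not depend
on $i$.
\item For each $n$, the moments of order $n$ are bounded by a deterministic constant.
\item If $i_1,\dots,i_k$ are distinct and $Y_m$ is a monomial in the elements with index $i_m$,
then $\varphi(Y_1\cdots Y_k)=\varphi(Y_1)\cdots\varphi(Y_k)$.
\item $\T_i^a\T_j^b=Q_{ab}(i,j)\,\T_j^b\T_i^a$ for $i\neq j$, where $Q_{ab}(i,j)Q_{ba}(j,i)=1$.
\item The matrices $Q(i,j)$, $i>j$, are independent and identically distributed. The support $D$
of their law is a compact subset of $(\C\setminus\{0\})^{\Sigma\times\Sigma}$.
\end{enumerate}
\end{Cond}

We call such a family a \emph{system}. It is a \emph{spin system} if $a^*=a$ for all $a$ and all
the coefficients are $\pm1$. The elements
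$$X_i=\sum_{a\in\Sigma}\T_i^a,\qquad Z_{N,k}=\frac1{\sqrt N}\sum_{i=(k-1)N+1}^{kN}X_i$$
are self-adjoint. The system \emph{has limit $t_\nu$} if, almost surely,
$\varphi(Z_{N,k(1)}\cdots Z_{N,k(n)})$ tends to \eqref{eq:wick} for all $n$ and $\underline k$.

\begin{remark}
(1). These conditions are modelled on Assumption 1 and Section 4 of \cite{E17}, with constant
second moments and with the symbols $1,*,\prime$ replaced by $\Sigma$. Weights in $X_i$ can be
absorbed into the elements $\T_i^a$.

\noindent(2). It is enough to require (c) for increasing indices, as in \cite{BE18}. Taking
adjoints then gives (c) for two factors in either order. So two of the $Y_m$ commute whenever both have
non-zero expectation, and (c) follows from (d).
\end{remark}

The main results of this section are the following. Recall that $0<|q|<1$.

\begin{theorem}\label{th:general}
If a system has limit $t_\nu$, then $\nu=w\delta_\alpha+(1-w)\delta_{-1}$ for some $0\le w\le1$
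and $-1<\alpha\le1/|q|$.
\end{theorem}

\begin{theorem}\label{th:spin}
If a spin system has limit $t_\nu$, then $\nu=\delta_\alpha$ with $-1\le\alpha\le1/|q|$, and
$|\Sigma|\ge1+\alpha$.
\end{theorem}

\subsection{Reduction to pair partitions}
Let $Y,Y',Y''$ be monomials without the index $i$. Then
\begin{equation}\label{eq:R}
\varphi(Y\T_i^aY'\T_i^bY'')=M(a,b)\,\varphi(YY'Y'')
\prod_{\T_j^c\text{ in }Y'}Q_{ac}(i,j)\prod_{\T_j^c\text{ in }Y''}Q_{ac}(i,j)Q_{bc}(i,j).
\end{equation}
To see this, move the two elements with index $i$ to the right end, group the remaining ones by
their indices, apply (c), and undo the grouping.

A monomial is \emph{paired} if each of its indices occurs exactly twice. By \eqref{eq:R}, its
moment is a function of the matrices $Q(i,j)$ with both $i$ and $j$ among its indices. The
expectation of this moment depends on the indices only through their relative order. The
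argument for the next proposition is Speicher's \cite{S92}.

\begin{Prop}\label{prop:clt}
A system has limit $t_\nu$ if and only if
\begin{equation}\label{eq:paired}
\E\,\varphi(X_{i(1)}\cdots X_{i(2n)})=t_\nu(\ker\underline i)\quad\text{whenever }
\ker\underline i\in\PP_2(2n).
\end{equation}
\end{Prop}

\begin{proof}
Expand a moment of the elements $Z_{N,k}$ over multiindices $\underline i$. If
$\ker\underline i$ has a singleton, the term vanishes by (a), (c) and (d). By (b), the other terms
which are not paired contribute $O(N^{-1/2})$. So odd moments tend to zero.

For a moment of order $2n$, let $S_N$ be the contribution of the paired terms. Two such terms
are independent unless their multiindices share at least two values. Hence $S_N$ has variance
$O(N^{-2})$, and $S_N-\E S_N\to0$ almost surely by the Borel--Cantelli lemma. If
\eqref{eq:paired} holds, then $\E S_N$ tends to \eqref{eq:wick}. Conversely, if
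$\ker\underline k$ is itself a pair partition, then
$\E S_N=\E\,\varphi(X_{k(1)}\cdots X_{k(2n)})$ for every $N$, while \eqref{eq:wick} equals
$t_\nu(\ker\underline k)$.
\end{proof}

\subsection{Letters and words}
For polynomials in the $\T_i^a$ with deterministic coefficients we use the semi-inner product
$\ip{Y}{Y'}=\E\,\varphi(Y^*Y')$ and its seminorm $\|\cdot\|$. If $\|Y'\|=0$, then
$\varphi(YY')=0$ almost surely for every $Y$. Repeated use of \eqref{eq:R} gives
\begin{equation}\label{eq:G}
\varphi(\T_1^{a_1}\cdots\T_k^{a_k}\T_k^{c_k}\cdots\T_1^{c_1})
=\prod_{m=1}^k\Big(M(a_m,c_m)\prod_{l<m}Q_{a_mc_l}(m,l)\,Q_{c_mc_l}(m,l)\Big).
\end{equation}

Call $(a,b)$ a \emph{link} if $M(a,b)\ne0$, and let $\Sigma_0=\{c:M(c^*,c)>0\}$. Join
$c,c'\in\Sigma_0$ by an edge if $(c^*,c')$ is a link. The connected components of this graph are
called \emph{letters}. By the Cauchy--Schwarz inequality, for every link $(a,b)$ the elements
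$a^*$ and $b$ lie in $\Sigma_0$, and so in the same letter. From now on, sums over $(a,b)$ run
over links.

For two links $(a,b)$ and $(c,c')$, compare the moments of $\T_i^a\T_i^b\T_j^c\T_j^{c'}$ and
$\T_j^c\T_j^{c'}\T_i^a\T_i^b$, as in \cite[Remark 1]{E17}. This gives
$Q_{ac}Q_{bc}Q_{ac'}Q_{bc'}=1$ at $(i,j)$. We apply it to the links $(c^*,c)$ and $(c^*,c')$ and
obtain, for all $i\ne j$,
\begin{equation}\label{eq:C}
\text{if $(a,b)$ is a link, then $Q_{ac}(i,j)Q_{bc}(i,j)$ is the same for all $c$ in one letter.}
\end{equation}

Fix an element $c(u)$ of each letter $u$. For a link $(a,b)$, letters $u,v$ and a word
$U=u_1\cdots u_k$ of length $|U|=k\ge0$, define
\begin{gather*}
n_{ab}(u,Q)=Q_{a\,c(u)}Q_{b\,c(u)},\qquad
\tau_{ab}(U)=\prod_{m=1}^k\E\,n_{ab}(u_m,Q(2,1)),\\
\kappa_v(U)=\sum_{(a,b):\,b\in v}M(a,b)\,\tau_{ab}(U),\qquad
K(U)=\sum_v\kappa_v(U),\qquad J(U)=\frac{K(U)-1}{q^{2|U|}} .
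\end{gather*}
None of these numbers depends on the order of the letters of $U$.

Put $X_i^u=\sum_{c\in u}\T_i^c$. For distinct indices $i_1,\dots,i_k$ put
$X^U_{\underline i}=X_{i_k}^{u_k}\cdots X_{i_1}^{u_1}$, and write $X^U$ when $i_m=m$ for all $m$.
A paired monomial has moment zero unless the two occurrences of each index form a link. Hence
$\varphi((X^U_{\underline i})^*X^{U'}_{\underline i})=0$ for $U\neq U'$, and
$X_{i_k}\cdots X_{i_1}-\sum_{|U|=k}X^U_{\underline i}$ has seminorm zero. By \eqref{eq:G},
\eqref{eq:C} and independence,
\begin{equation}\label{eq:p}
p(U):=\|X^U\|^2=\prod_{m=1}^k\kappa_{u_m}(u_1\cdots u_{m-1}).
\end{equation}
We call $U$ \emph{admissible} if $p(U)>0$. Prefixes of admissible words are admissible.

A \emph{character} is a function $\chi$ from words to $\C\setminus\{0\}$ with
$\chi(UV)=\chi(U)\chi(V)$. The functions $\tau_{ab}$ may vanish, so they need not be characters.
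Positivity of $\varphi$ lets us work with characters all the same.

\begin{Prop}\label{prop:char}
All the numbers $\kappa_v(U)$ are non-negative. For every admissible word $V$ there is a finite
linear combination $f_V$ of characters such that $f_V(\emptyset)\neq0$, and such that $UV$ is
admissible whenever $U$ is admissible and $f_V(U)\ne0$.
\end{Prop}

\begin{proof}
For $U=u_1\cdots u_k$ consider the continuous function
$$F_{v,U}(Q_1,\dots,Q_k)=\sum_{(a,b):\,b\in v}M(a,b)\prod_{m=1}^kn_{ab}(u_m,Q_m)$$
on $D^k$. Its mean is $\kappa_v(U)$. Let $Y=\T_k^{c(u_k)}\cdots\T_1^{c(u_1)}$. By \eqref{eq:G} the
number $\varphi(Y^*Y)$ is non-zero, and hence positive. By \eqref{eq:R},
$$\varphi\big((X_{k+1}^vY)^*X_{k+1}^vY\big)
=F_{v,U}\big(Q(k+1,1),\dots,Q(k+1,k)\big)\,\varphi(Y^*Y).$$
So $F_{v,U}\ge0$ almost surely, and by continuity everywhere on $D^k$. It follows that
$\kappa_v(U)\geq0$, with strict inequality as soon as $F_{v,U}$ is non-zero at one point of $D^k$.

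Let $V=v_1\cdots v_l$ be admissible and fix $Q_0\in D$. For $m\in[l]$ put
$V'=v_1\cdots v_{m-1}$, choose $\mathbf Q\in D^{m-1}$ with $F_{v_m,V'}(\mathbf Q)\neq0$, and set
$f_m(U)=F_{v_m,UV'}(Q_0,\dots,Q_0,\mathbf Q)$. The entries of $Q_0$ are non-zero, so $f_m$ is a
linear combination of characters. We have $f_m(\emptyset)\neq0$, and $f_m(U)\neq0$ implies
$\kappa_{v_m}(UV')>0$. By \eqref{eq:p} we may take $f_V=f_1\cdots f_l$.
\end{proof}

\subsection{Consequences of the Wick formula}
In the rest of this section the system has limit $t_\nu$, so that \eqref{eq:paired} holds. We
shift the numbering to make the indices $-1$ and $0$ available, and we write
$d\nu_k(x)=\prod_{m=0}^{k-1}(1+xq^{2m})\,d\nu(x)$.

The following rule comes from \eqref{eq:R}, \eqref{eq:C} and independence. Suppose that the
monomials of $YX^U_{\underline i}$ are paired, that $j$ does not occur in them, and that $j$ is
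larger than every entry of $\underline i$. Then
\begin{equation}\label{eq:S}
\E\,\varphi(YX_j^2X^U_{\underline i})=K(U)\,\E\,\varphi(YX^U_{\underline i}).
\end{equation}

\begin{Prop}\label{prop:memory}
For $k\ge1$, distinct indices $i_1,\dots,i_k$ and every polynomial $g$ in two variables,
\begin{equation}\label{eq:mem}
\sum_{|U|=k}\|X^U_{\underline i}\|^2\,g\big(J(u_1),J(U)\big)=\int g(x,x)\,d\nu_k(x).
\end{equation}
In particular:
\begin{enumerate}
\item the set $\Lambda=\operatorname{supp}\nu\setminus\{-1\}$ equals
$\{J(u):u\text{ an admissible letter}\}$, and it lies in $(-1,\infty)$;
\item if $\|X^U_{\underline i}\|>0$, then $J(U)=J(u_1)$.
\end{enumerate}
\end{Prop}

\begin{proof}
Let $Y$ and $Y'$ be products of $r$ and $s$ squares $X_j^2$ respectively, with distinct indices
$j$ larger than all the $i_m$. We evaluate
$$\E\,\varphi(X_{i_1}\cdots X_{i_k}\,Y\,X_{i_k}\cdots X_{i_2}\,Y'\,X_{i_1})$$
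in two ways. Removing the squares from right to left by \eqref{eq:S} gives
$\sum_U\|X^U_{\underline i}\|^2K(U)^rK(u_1)^s$. The partition is irreducible and has no crossings,
so \eqref{eq:paired} gives $\int(1+xq^{2k})^r(1+xq^2)^s\,d\nu_k$. Since $q\ne0$, we obtain
\eqref{eq:mem} by linearity.

For $k=1$ it says that $(1+x)\,d\nu(x)=\sum_up(u)\delta_{J(u)}$, which proves (1). The choice
$g(x,y)=(x-y)^2$ proves (2), because $J$ is real.
\end{proof}

Next let $k\ge1$ and $0\le l\le k$. Put $W=X_k\cdots X_1$ and
$$W_j=X_j\,X_k\cdots X_{l+1}\,X_j\,X_l\cdots X_1,\qquad j\in\{-1,0\}.$$
With $\mu_{a,c}=\E\,Q_{ac}(0,1)$ and $\mu_{ab,c}=\E\,[Q_{ac}(0,1)Q_{bc}(0,1)]$, define
\begin{align*}
\widetilde W&=\sum_{(a,b)}M(a,b)\sum_{c_1,\dots,c_k\in\Sigma}\
\prod_{m\le l}\mu_{ab,c_m}\prod_{m>l}\mu_{a,c_m}\ \T_k^{c_k}\cdots\T_1^{c_1},\\
\widehat W&=q^{k-l}\sum_{|U|=k}\big(1+J(U)q^{2l}\big)X^U .
\end{align*}
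Suppose that $j$ does not occur in $Y$ and that the monomials of $Y^*W$ are paired. Then
\eqref{eq:R} and independence give
\begin{equation}\label{eq:avg}
\ip{Y}{W_j}=\ip{Y}{\widetilde W}.
\end{equation}

\begin{Prop}\label{prop:null}
We have $\|\widetilde W-\widehat W\|=0$.
\end{Prop}

\begin{proof}
Let $I=q^{2(k-l)}\int(1+xq^{2l})^2\,d\nu_k$. By \eqref{eq:mem}, $\|\widehat W\|^2=I$.

Each partition used below is irreducible. Its blocks with indices $1,\dots,k$ are nested. A block
with index $-1$ or $0$ crosses $k-l$ of them, is covered by the other $l$, and covers nothing.
Applying \eqref{eq:avg} twice and then \eqref{eq:paired}, we get
$\|\widetilde W\|^2=\ip{W_{-1}}{W_0}=I$. In the same way, with \eqref{eq:S} in the second line,
\begin{align*}
\Big\langle\sum_UX^U,\widetilde W\Big\rangle&=\ip{W}{W_0}=q^{k-l}\int(1+xq^{2l})\,d\nu_k,\\
\Big\langle\sum_UK(U)X^U,\widetilde W\Big\rangle&=\ip{X_{k+1}^2W}{W_0}
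=q^{k-l}\int(1+xq^{2k})(1+xq^{2l})\,d\nu_k .
\end{align*}
Since $K(U)=1+J(U)q^{2k}$, these two identities give $\ip{\widehat W}{\widetilde W}=I$. Thus
$\|\widetilde W-\widehat W\|^2=I-2I+I=0$.
\end{proof}

\subsection{Systems with complex coefficients}

\begin{proof}[Proof of Theorem \ref{th:general}]
\emph{Step 1. For each $\alpha\in\Lambda$ there are words of every length in which each non-empty
string of consecutive letters is admissible and has $J=\alpha$.}

Let $U$ be admissible, with $|U|=k\ge1$ and $J(U)=\alpha$. Proposition \ref{prop:null} with $l=0$
gives
$$\sum_v\ip{X_0^vX^U}{X^UX_0^v}=\ip{X^U}{W_0}=q^k(1+\alpha)\,p(U)\neq0 .$$
So for some letter $v$ both $X^UX_0^v$ and $X_0^vX^U$ have positive seminorm. The first fact says
that $vU$ is admissible. By Proposition \ref{prop:memory}(2), the second gives
$J(vU)=J(Uv)=J(u_1)=\alpha$.

Start from an admissible letter with $J=\alpha$ and repeat this operation. All non-empty suffixes
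of the resulting word are admissible and have $J=\alpha$. By Proposition \ref{prop:memory}(2), the
same holds for their non-empty prefixes.

\smallskip
\emph{Step 2. Given $\alpha\in\Lambda$ and admissible words $V_1,\dots,V_n$, there is a non-empty
admissible word $U$ with $J(U)=\alpha$ such that every $UV_j$ is admissible.}

Write $f=f_{V_1}\cdots f_{V_n}=\sum_{h=1}^R\lambda_h\chi_h$ with characters $\chi_h$. Take a word
of length $R$ from Step 1, and let $P_0,\dots,P_R$ be its prefixes. The matrix
$$\Big(\sum_{h=1}^R\lambda_h\,\chi_h(P_r)^{-1}\chi_h(P_s)\Big)_{0\le r,s\le R}$$
has rank at most $R$, so it is singular. Its diagonal entries equal $f(\emptyset)\ne0$, so it is
not triangular, and some entry with $r<s$ is non-zero. That entry is $f(U)$, where $P_s=P_rU$.
By Proposition \ref{prop:char} this $U$ is as required.

\smallskip
\emph{Step 3. The set $\Lambda$ has at most one element.}

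Suppose that $\alpha\neq\alpha'$ both lie in $\Lambda$. By Step 2 we can choose, in this order,
non-empty admissible words $U_1,V_1,U_2,V_2,\dots$ with $J(U_r)=\alpha$ and $J(V_s)=\alpha'$, such
that each word followed by any earlier one is admissible. For $r>s$ the word $U_rV_s$ is
admissible, and for $r\le s$ the word $V_sU_r$ is. On admissible words $J$ is determined by the
first letter, and $J$ ignores the order of the letters. Therefore
$$J(U_rV_s)-\alpha=\begin{cases}0&\text{if }r>s,\\ \alpha'-\alpha&\text{if }r\le s.\end{cases}$$
This matrix has infinite rank. But by definition
$$J(U_rV_s)-\alpha=\sum_{(a,b)}M(a,b)\,\frac{\tau_{ab}(U_r)}{q^{2|U_r|}}\,
\frac{\tau_{ab}(V_s)}{q^{2|V_s|}}-\frac1{q^{2|U_r|}}\,\frac1{q^{2|V_s|}}-\alpha ,$$
so its rank is at most $|\Sigma|^2+2$. This is a contradiction.

\smallskip
\emph{Step 4. The bound on $\alpha$.} If $\Lambda$ is empty, then $\nu=\delta_{-1}$ and we are
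done. Otherwise $\nu=w\delta_\alpha+(1-w)\delta_{-1}$ with $w>0$ and $\alpha>-1$. Let
$\varepsilon$ be the sign of $q$. By \eqref{eq:paired},
\begin{equation}\label{eq:two}
\begin{split}
\|X_2X_1-\varepsilon X_1X_2\|^2&=2w(1+\alpha)\big(1+\alpha q^2-|q|(1+\alpha)\big)\\
&=2w(1+\alpha)(1-|q|)(1-\alpha|q|).
\end{split}
\end{equation}
Hence $\alpha\le1/|q|$.
\end{proof}

\subsection{Spin systems}

\begin{proof}[Proof of Theorem \ref{th:spin}]
By Theorem \ref{th:general} we may assume that $\nu=w\delta_\alpha+(1-w)\delta_{-1}$ with $w>0$
and $-1<\alpha\le1/|q|$. In a long word from Step 1 above, some two prefixes contain each letter
with the same parity. So there is a non-empty admissible word $U=u_1\cdots u_L$ in which every
letter occurs an even number of times.

The set $D$ is now finite. Every assignment of values in $D$ to finitely many of the matrices
$Q(i,j)$, $i>j$, therefore has positive probability. Choose an assignment on the indices
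$1,\dots,L$ for which $\omega=\varphi((X^U)^*X^U)>0$. For this assignment, for $a\in\Sigma_0$ and
for links $(a,b)$, put
$$z_a=\frac1\omega\sum_{c_1\in u_1,\dots,c_L\in u_L}\
\prod_{m=1}^L\mu_{a,c_m}\ \varphi\big((X^U)^*\T_L^{c_L}\cdots\T_1^{c_1}\big),\qquad
s_{ab}=\prod_{m=1}^L\mu_{ab,c(u_m)} .$$
By \eqref{eq:C}, $s_{ab}$ does not change if $c(u_m)$ is replaced by another element of $u_m$.

Let $n,j\geq0$ with $n+j\ge1$, and let $U'$ consist of $n+j$ copies of $U$. Use the chosen
assignment inside each copy, and one fixed $Q_0\in D$ between different copies. For a fixed $m$
in \eqref{eq:G}, the signs coming from an earlier copy cancel in pairs, by \eqref{eq:C}. So these
moments factor over the copies. In particular $\varphi((X^{U'})^*X^{U'})=\omega^{n+j}$ for this
assignment. Hence $U'$ is admissible and $J(U')=\alpha$.

Apply Proposition \ref{prop:null} with $k=(n+j)L$ and $l=nL$. It gives
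$\varphi((X^{U'})^*\widetilde W)=\varphi((X^{U'})^*\widehat W)$ for our assignment. After
division by $\omega^{n+j}$ this reads
\begin{equation}\label{eq:loop}
\sum_{(a,b)}M(a,b)\,s_{ab}^{\,n}\,z_a^{\,j}=q^{jL}\big(1+\alpha q^{2nL}\big),\qquad n+j\ge1,
\end{equation}
with the convention $0^0=1$.

Write $a\sim b$ if $a$ and $b$ lie in the same letter and $Q_{ac}(0,1)Q_{bc}(0,1)$ is almost
surely constant for each $c\in u_1\cup\dots\cup u_L$. This is an equivalence relation on
$\Sigma_0$. For a link we have $s_{ab}=1$ if $a\sim b$, and $0\le s_{ab}<1$ otherwise. The
coefficients are signs, so multiplying along a chain of links extends \eqref{eq:C} to any $a,b$ in
one letter. For $a\sim b$ and $c\in u_m$ we thus have $\mu_{b,c}=\pm\mu_{a,c}$, with a sign which
depends only on the letter $u_m$. These signs cancel in pairs, so $z_a=z_b$. We denote the common
value on an equivalence class $A$ by $z_A$.

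Choose vectors $\xi_a$ with $\ip{\xi_a}{\xi_b}=M(a,b)$. Put $\xi_A=\sum_{a\in A}\xi_a$ and
$\xi=\sum_A\xi_A$. Letting $n\to\infty$ in \eqref{eq:loop} gives
$\sum_A\|\xi_A\|^2z_A^{\,j}=q^{jL}$ for all $j\ge0$. Geometric sequences with distinct ratios are
linearly independent, and the weights $\|\xi_A\|^2$ are non-negative. Hence
$$\sum_A\|\xi_A\|^2=1,\qquad z_A=q^L\ \text{ whenever }\xi_A\neq0 .$$
Now \eqref{eq:loop} with $n=0$ and $j=1$ gives
$q^L(1+\alpha)=\sum_Az_A\ip{\xi_A}{\xi}=q^L\|\xi\|^2$. On the other hand,
$\|\xi\|^2=\varphi(X_1^2)=w(1+\alpha)$. Therefore $w=1$. Finally,
$1+\alpha=\|\sum_A\xi_A\|^2\le|\Sigma|$ by the Cauchy--Schwarz inequality.
\end{proof}

\section{The Almost Sure Convergence beyond $\alpha=1$}

By Theorem \ref{th:spin}, a spin system of two sequences cannot reach any $\alpha>1$. We shall
index the sequences by the vertices of a discrete cube. Assume that
\begin{equation}\label{eq:range}
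-1\le\alpha<1/|q|,\qquad\text{or}\qquad \alpha=1/|q|\ \text{ and $q$ is rational}.
\end{equation}
Then there is a rational $\rho\in[|q|,1]$ with $\alpha\rho\le1$. Write $(1+\rho)/2=d/m$ with
positive integers $m$ and $d$, where $d$ is even. Let $\Sigma=\{-1,1\}^m$, and let $A_d$ be the
adjacency matrix of the graph which joins the points of $\Sigma$ at Hamming distance $d$.

We use a theorem of Dumer and Kapralova \cite{DK13}, in the form of \cite[Corollary 1.3]{BCIM18}:
\emph{if $d$ is even and $m/2<d\le m$, then the eigenvalues of $\binom md^{-1}A_d$ lie in
$[1-2d/m,\,1]$.} Alon and Sudakov \cite{AS00} had proved this for large $m$, and had used these
graphs as extremal examples for the maximum cut problem. In our case the interval is $[-\rho,1]$.
So the matrix
$$M=2^{-m}\Big(I+\alpha\tbinom md^{-1}A_d\Big)$$
is positive semidefinite. Its diagonal entries add up to $1$. Its other non-zero entries lie at
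distance $d$ and add up to $\alpha$. Choose $\xi_a\in\R^\Sigma$ with $\ip{\xi_a}{\xi_b}=M(a,b)$.

\subsection{Random Matrix Model}
Put $r=(1-q^2)/(1+\rho)$. Since $\rho\ge|q|$, we have $r\le1-|q|$. For each unordered pair
$\{i,j\}$ of distinct indices we draw, independently of the other pairs, a coordinate
$h(i,j)\in\{0,1,\dots,m\}$ and a sign $\eta(i,j)$ as follows.
\begin{itemize}
\item With probability $r$, the coordinate is uniform in $[m]$ and the sign is fair and
independent of it.
\item With probability $1-r$, the coordinate is $0$ and the sign has mean $q/(1-r)\in[-1,1]$.
\end{itemize}
For $a=(a_1,\dots,a_m)\in\Sigma$ we set $a_0=1$. On $\R\oplus\R^\Sigma$ consider the block
matrices
$$\sigma_x=\begin{bmatrix}1&0\\0&xI\end{bmatrix},\qquad
\gamma_\xi=\begin{bmatrix}0&\xi^{\mathsf T}\\ \xi&0\end{bmatrix}.$$
Following the two-sided Jordan--Wigner transform of \cite{E17,BE18}, we define
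$$\T_i^a=\bigotimes_{j<i}\sigma_{\eta(i,j)\,a_{h(i,j)}}\ \otimes\ \gamma_{\xi_a}\ \otimes\
\bigotimes_{j>i}\sigma_{a_{h(i,j)}} .$$
These operators act on the complexified infinite tensor product stabilized by the vector $(1,0)$,
and $\varphi$ is the corresponding vector state. Moments which involve only indices $i\le N$ can
be computed in the first $N$ factors, where the $\T_i^a$ are real symmetric matrices.

Every $\sigma_x$ is symmetric and fixes $(1,0)$. This gives conditions (a) and (c) of Assumption
\ref{ass}, with the matrix $M$ above. Condition (b) holds because $\|\xi_a\|\le1$. For $x=\pm1$
we have $\gamma_\xi\sigma_x=x\sigma_x\gamma_\xi$, so (d) and (e) hold with
$$Q_{ab}(i,j)=\eta(i,j)\,a_{h(i,j)}\,b_{h(i,j)} .$$

\subsection{Stochastic interpolation}

\begin{Prop}\label{prop:model}
Under \eqref{eq:range}, the spin system above has limit $t_{\delta_\alpha}$, and each of its signs
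has mean $q$.
\end{Prop}

\begin{proof}
For all $a,b,c\in\Sigma$ and $i\neq j$,
$$\E\,Q_{ac}(i,j)=q,\qquad
\E\,[Q_{ac}(i,j)Q_{bc}(i,j)]=\E\,[a_{h(i,j)}b_{h(i,j)}]=1-\frac{2r}m\operatorname{dist}(a,b).$$
The last number is $1$ if $a=b$. If $\operatorname{dist}(a,b)=d$, it is $1-r(1+\rho)=q^2$.

We verify \eqref{eq:paired} by induction on $n$. Let $B$ be the block of $\ker\underline i$ with
the largest left endpoint. It covers no other block. The points between its endpoints are the
right ends of the blocks crossing it, say $s$ in number. The points to its right are the right
ends of the blocks covering it. Remove $B$ by \eqref{eq:R} and take expectations. Different blocks
contribute independent factors, so the expected moment of the shorter word is multiplied by
$$q^s\Big(\sum_aM(a,a)+q^{2\mathrm{Cov}(B)}\sum_{a\ne b}M(a,b)\Big)
=q^s\big(1+\alpha q^{2\mathrm{Cov}(B)}\big).$$
This agrees with \eqref{eq:t}, and Proposition \ref{prop:clt} completes the proof.
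\end{proof}

For signs of mean $q$, which is the normalization of \cite{S92,BE18}, the rationality condition
in \eqref{eq:range} cannot be removed. The proof borrows from Dehn \cite{D03} the device of
applying a $\mathbb Q$--linear functional to a real identity.

\begin{Prop}\label{prop:dehn}
Suppose that a spin system has limit $t_{\delta_\alpha}$ with $\alpha=1/|q|$, and that each of its
signs has mean $q$. Then $q$ is rational.
\end{Prop}

\begin{proof}
We return to the notation of Section 3. Take an admissible letter $u$ and an element $c\in u$.
For $Y=\T_k^c\cdots\T_1^c$, formula \eqref{eq:R} gives
$$\ip{YX_{k+1}^u}{X_{k+1}^uY}=q^kp(u)M(c,c)^k\ne0,\qquad
\|X_{k+1}^uY\|^2=\kappa_u(u^k)M(c,c)^k .$$
So $\kappa_u(u^k)>0$ for all $k$, and every power $u^k$ is admissible. Hence
$K(u^k)=1+\alpha q^{2k}$, by Proposition \ref{prop:memory} for $k\geq1$ and because
$K(\emptyset)=\varphi(X_1^2)$ for $k=0$. Finitely supported complex measures on $\R$ are determined
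by their moments, so
\begin{equation}\label{eq:atoms}
\sum_{(a,b)}M(a,b)\,\delta_{\tau_{ab}(u)}=\delta_1+\alpha\delta_{q^2}.
\end{equation}

By \eqref{eq:two} we have $\|X_2X_1-\varepsilon X_1X_2\|=0$. Thus
$\varphi(X_1^uX_2(X_2X_1-\varepsilon X_1X_2))=0$ almost surely. Removing the index $2$ by
\eqref{eq:R}, we obtain, for every $Q\in D$,
\begin{equation}\label{eq:each}
\sum_{(a,b)}\sum_{c\in u}M(a,b)\,\varphi(X_1^u\T_1^c)\,
\big(Q_{ac}Q_{bc}-\varepsilon Q_{ac}\big)=0 .
\end{equation}

Suppose that $q$ is irrational. Choose a $\mathbb Q$--linear map $\lambda\colon\R\to\mathbb Q$ with
$\lambda(1)=0$ and $\lambda(|q|)=1$. Multiply \eqref{eq:each} by
$\lambda\big(\mathbb P(Q(2,1)=Q)\big)$ and sum over $Q\in D$. The bracket in \eqref{eq:each} is an
integer, so it is replaced by $\lambda$ of its expectation, that is, by
$\lambda(\tau_{ab}(u))-\lambda(|q|)$. Since $\sum_{c\in u}\varphi(X_1^u\T_1^c)=p(u)>0$, we get
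$$\sum_{(a,b)}M(a,b)\,\lambda(\tau_{ab}(u))=\sum_{(a,b)}M(a,b)=1+\alpha .$$
By \eqref{eq:atoms} the left side is $\alpha\lambda(q^2)$. So $\lambda(q^2)=1+|q|$, which is
impossible because $\lambda$ takes rational values.
\end{proof}

We collect the conclusions of the paper.

\begin{Cor}\label{cor}
Let $0<|q|<1$, and let systems be as in Assumption \ref{ass}.
\begin{enumerate}
\item A spin system with all signs of mean $q$ and with limit $t_\nu$ exists if and only if
$\nu=\delta_\alpha$, where either $-1\le\alpha<1/|q|$, or $\alpha=1/|q|$ and $q$ is rational.
\item The moments given by $t_{\delta_\alpha}$ define a positive functional on polynomials in
countably many self-adjoint variables if and only if $-1\le\alpha\le1/|q|$.
\item Let $(e_k)$ be orthonormal and satisfy \eqref{eq:beta}. If $0<|\beta|<1$, then there is no
system for which the joint moments of $(Z_{N,k})_k$ converge almost surely to those of
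$(G_q^D(e_k))_k$. A spin system with this property exists if and only if $\beta=0$.
\end{enumerate}
\end{Cor}

\begin{proof}
Part (1) combines Theorem \ref{th:spin} with Propositions \ref{prop:model} and \ref{prop:dehn}.

In (2), positivity for $-1\le\alpha<1/|q|$ follows from (1), and it extends to the endpoint by
continuity. Conversely, the second moment is $1+\alpha$, so $\alpha\ge-1$. The computation
\eqref{eq:two} uses only the Wick formula, and it gives $\alpha\le1/|q|$.

In (3), Proposition \ref{prop:wick} gives $\nu=\frac12(\delta_\beta+\delta_{-\beta})$. For
$0<|\beta|<1$ this measure has two atoms different from $-1$, which Theorem \ref{th:general}
forbids. For $\beta\ne0$ it is not a point mass, so Theorem \ref{th:spin} excludes spin systems.
For $\beta=0$ it is $\delta_0$, which is covered by (1) and goes back to \cite{S92}.
\end{proof}

\begin{remark}
(1). For $1<\alpha<1/|q|$, the spectral measures of $Z_{N,1}$ in the state $\varphi$ converge
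weakly, almost surely, to the compactly supported law with atoms described in Subsection
\ref{sec:dist}.

\noindent(2). The bound $|\Sigma|\ge1+\alpha$ can be attained with $\alpha>1$. Take $q=1/3$,
$\alpha=3$, $m=3$ and $d=2$, keep only the four points with $a_1a_2a_3=1$, and use the scalars
$\xi_a=\frac12$. The diagonal entries of $M$ add up to $1$ and the others to $3$, so the proof of
Proposition \ref{prop:model} applies. This model lives in $M_2(\R)^{\otimes N}$, like the model of
\cite{E17}.

\noindent(3). Corollary \ref{cor}(3) cannot be deduced from finitely many moments. Fix $n$. Realize
the models with parameters $\pm\beta$ and $\rho=1$ on the local space $\R\oplus V_+\oplus V_-$, with
their vectors $\xi_a$ in $V_\pm$, and denote their sums over $\Sigma$ by $X_i^\pm$. Let $N_i^\pm$
count the tensor factors other than the $i$-th which lie in $V_\pm$. By interpolation there is a
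real polynomial $f(x,y)$ in $2^x$ and $2^y$ whose values on $\{0,\dots,n\}^2$ are
$$f(0,0)=2^{-1/2},\qquad f(x,0)=1\ \text{ for }x\geq1,\qquad f(x,y)=0\ \text{ for }y\ge1 .$$
Put $X_i=X_i^+f(N_i^+,N_i^-)+X_i^-f(N_i^-,N_i^+)$. Expand $f$ into monomials and split each
$\gamma_\xi$ into its two off-diagonal corners. Outside the $i$-th factor the resulting terms are
invertible diagonal matrices, scalar on $V_+$ and on $V_-$, which fix the vacuum. So these terms
form a system. In a paired moment of order at most $2n$, the function $f$ forces all blocks of a
component to come from the same model, and it gives the component the weight $\frac12$. By the
proof of Proposition \ref{prop:clt}, all joint moments of order at most $2n$ converge to those of
type D. The number of sequences in this example grows with $n$.
\end{remark}

\noindent\textbf{Open problems.} Which measures $w\delta_\alpha+(1-w)\delta_{-1}$ with $0<w<1$ occur
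for real coefficients? This includes type D with $|\beta|=1$. Does any system attain $\alpha=1/|q|$
for an irrational $q$? Does Corollary \ref{cor}(3) remain true for deterministic coefficients which
are bounded and bounded away from zero?

\end{document}
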